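\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{When does a small-gain theorem hold for almost ISS?\\ A necessary and sufficient condition}
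\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a $\mathcal C^2$ system with additive input that is locally asymptotically stable and input-to-state practically stable. We ask when its feedback connection with every ISS system of sufficiently small gain and incremental gain, possibly time-varying, is almost ISS. This holds if and only if each chain class other than the origin has strong unstable manifolds and contains none of them entirely. The dimension and the dynamics on the classes are arbitrary. A strict density propagation inequality for the open loop turns out to be neither necessary nor sufficient. For networks built from finitely many types of such systems, each almost globally stable and with finitely many chain classes, all hyperbolic, the admissible coupling gain does not depend on the size of the network.
\end{abstract}
\end{frontmatter}

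\section{Introduction}

Nonlinear feedback loops are commonly certified by comparing gains. If both parts of a loop are input-to-state stable (ISS) \cite{Sontag} and one of them has a small enough gain, then the loop is ISS \cite{JTP}. Many systems, however, have saddles, unstable cycles or chaotic sets in addition to the desired equilibrium. The appropriate property is then almost ISS \cite{Angeli}, which allows a null set of exceptional initial states.

Gains do not detect null sets, so small-gain conditions fail at the amplitudes where such invariant sets live. Feketa, Stein Shiromoto and Dashkovskiy \cite{FSD}, building on \cite{SAP}, treat these gaps by imposing there a density propagation inequality in the sense of \cite{Rantzer,Angeli}. Networks are considered in \cite{SFD} and are named as an open direction in \cite{FSD}. The inequality concerns the closed loop, and it has to be verified again whenever one of the subsystems changes.

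This leaves a basic question: for which systems does smallness of the other part of the loop, with no further knowledge of it, guarantee almost ISS? The difficulty is that the exceptional null set depends on the input, while in a loop the input depends on the initial state.

Theorem~\ref{thm:main} answers this question for $\mathcal C^2$ systems $\dot x=f(x)+w$ that are locally asymptotically stable and practically ISS. The other part of the loop may be any finite-dimensional, possibly time-varying, ISS system with small gain and small incremental gain. The necessary and sufficient condition involves $f$ alone: every chain class other than the origin must carry strong unstable manifolds, and each of them must leave the class. Theorem~\ref{thm:net} gives, under additional finiteness and growth assumptions, a version for networks with thresholds independent of the number of subsystems. We also exhibit an almost ISS system in $\R^3$ that satisfies a strict density propagation inequality in the gap and loses almost ISS under feedback of arbitrarily small incremental gain.

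The closest earlier results are sufficient conditions. Angeli and Praly \cite{AP} prove robustness to external inputs for gradient-like systems whose undesired equilibria are isolated and exponentially unstable. Welde, Kvalheim and Kumar \cite{WKK} treat cascades in which the chain recurrent points are hyperbolic equilibria. Here the connection is a feedback, the recurrent dynamics are arbitrary, and the condition is also necessary.

Several ideas are borrowed. The sufficiency proof uses volume counting in the manner of Bowen and Ruelle \cite{BR} and a density argument of Alves and Pinheiro \cite{AlP}. Persistence of invariant cones under small-gain feedback also underlies dominance theory \cite{FS}. The necessity proof draws on the creation of sinks in the absence of domination \cite{BDP} and on Bowen's horseshoe of positive measure \cite{Bowen}. It uses a stretching lemma whose planar predecessors are in \cite{FK,BSS}. As in the converse of the linear small-gain theorem for the supremum norm \cite{DO}, the destabilizing system is time-varying.

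\section{Preliminaries and notation}

The classes $\cK_\infty$ and $\mathcal{KL}$ have their usual meaning. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_I$ for the essential supremum over a time interval $I$ (omitted if $I=[0,\infty)$), and $\bB(p,r)$ for a closed ball. Lebesgue measure, on the whole space or on a submanifold, is denoted by $\vol$. The letter $K$ stands for constants that may change from line to line.

We study the loop
\begin{equation}\label{eq:loop}
\begin{aligned}
\Sigma_1:&\quad \dot x=f(x)+w, && w=y+u_1,\\
\Sigma_2:&\quad \dot z=g(t,z,x,u_2), && y=h(t,z,x,u_2).
\end{aligned}
\end{equation}
Here $x\in\R^n$, $f\in\mathcal C^2$, $f(0)=0$, the state $z$ has any finite dimension, and $u=(u_1,u_2)$ is a bounded measurable input. The maps $g,h$ are piecewise continuous in $t$, continuous in $u_2$, and on bounded sets they are bounded and Lipschitz in $(z,x)$. The flow of $f$ is $\varphi_t$. In arguments confined to a compact set we cut $f$ off outside a large ball. Then $\varphi_t$ is complete and has bounded first and second derivatives for bounded $t$.

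\begin{defn}\cite{Angeli}
The loop \eqref{eq:loop} is \emph{almost ISS} if its origin is locally asymptotically stable for $u=0$ and there is $\gamma\in\cK_\infty$ such that, for every $u$ and almost every $(x(0),z(0))$,
\[
\limsup_{t\to\infty}|(x(t),z(t))|\le\gamma(\|u\|).
\]
\end{defn}

\begin{defn}
Let $\sigma\in\cK_\infty$ and $\delta>0$. We write $\Sigma_2\in\cG(\sigma,\delta)$ if there are $\beta_2\in\mathcal{KL}$ and $\gamma_2\in\cK_\infty$ such that, for all $t_0\ge0$, all $z(t_0)$, all $u_2$, all continuous inputs $x,\tilde x$ and almost all $t\ge t_0$,
\begin{subequations}
\begin{align}
|z(t)|&\le\max\{\beta_2(|z(t_0)|,t-t_0),\gamma_2(\|x\|_{[t_0,t]}),\gamma_2(\|u_2\|)\},\label{eq:z}\\
|y(t)|&\le\max\{\beta_2(|z(t_0)|,t-t_0),\sigma(\|x\|_{[t_0,t]}),\gamma_2(\|u_2\|)\},\label{eq:y}\\
|\tilde y(t)-y(t)|&\le\delta\|\tilde x-x\|_{[t_0,t]}.\label{eq:inc}
\end{align}
\end{subequations}
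Here $\tilde y$ is the output produced by $\tilde x$ with the same $z(t_0)$ and $u_2$.
\end{defn}

Only the gain $\sigma$ and the incremental gain $\delta$ will be required to be small. The functions $\beta_2,\gamma_2$ are unrestricted.

A compact invariant set is \emph{chain transitive} if, for any two of its points $p,q$ and any $\eps,t_*>0$, it contains points $p=p_0,\dots,p_m=q$, $m\ge1$, with $|\varphi_{t_i}(p_i)-p_{i+1}|<\eps$ for some $t_i\ge t_*$. Every such set lies in a maximal one when the bounded complete orbits are uniformly bounded. The maximal ones are the \emph{chain classes}. An asymptotically stable equilibrium is a chain class.

A \emph{strong unstable splitting} over a chain class $\bC$ is a continuous $D\varphi_t$-invariant splitting $\R^n=E^u(p)\oplus E^c(p)$, $p\in\bC$, with $k=\dim E^u\ge1$, such that for some $\tau>0$ the map $F=\varphi_\tau$ satisfies
\begin{equation}\label{eq:dom}
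|DF(p)v|\ge16\max\{1,|DF(p)|_{E^c(p)}|\}\,|v|,\qquad v\in E^u(p).
\end{equation}
The case $E^c=0$ is allowed. Replacing $16$ by any number greater than $1$ gives the same notion. Through each $p\in\bC$ passes a $k$-dimensional \emph{strong unstable manifold} $W^u(p)$ tangent to $E^u(p)$.

\begin{defn}
A chain class $\bC$ is \emph{leaky} if it has a strong unstable splitting such that $W^u(p)\not\subset\bC$ for every $p\in\bC$.
\end{defn}

For instance, a class that consists of one equilibrium is leaky exactly when the linearization has an eigenvalue with positive real part.

Let $P_p$ be the projection onto $E^u(p)$ along $E^c(p)$. For $x$ near $\bC$ put $P_x=P_p$, where $p\in\bC$ is a nearest point, chosen measurably. Define
\[
\Gamma_b(x)=\{v:|v-P_xv|\le b|P_xv|\},\qquad J_T(p)=|\det DF^T(p)|_{E^u(p)}|.
\]
We call $E^c$ \emph{subexponential} if $\max_{p}|D\varphi_t(p)|_{E^c(p)}|\le e^{o(t)}$ as $t\to\infty$. Let $W_r(p)$ be the closed ball of radius $r$ in the intrinsic metric of $W^u(p)$. We use the following standard facts, valid for some $r_0>0$ and $K_0\ge1$. See \cite{HPS}, and for (W3), which uses $f\in\mathcal C^2$, see \cite{PS} and \cite[Ch.~11]{BDV}.
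\begin{enumerate}[(W1)]
\item $\varphi_tW^u(p)=W^u(\varphi_tp)$, and $W^u(q)=W^u(p)$ for $q\in\bC\cap W^u(p)$. For $r\le r_0$ the discs $W_r(p)$ depend continuously on $p$ in the $\mathcal C^1$ topology and have volume uniformly comparable to $r^k$.
\item On $W_{r_0}(p)$ the map $F^{-1}$ contracts intrinsic distances by at least the factor $2$. Moreover $W^u(p)=\bigcup_{j\ge0}F^jW_r(F^{-j}p)$ for every $r>0$.
\item For every $T\in\mathbb N$, the $k$-dimensional Jacobian of $F^{-T}$ varies on $W_{r_0}(p)$ by at most the factor $K_0$.
\item Let $p,q\in\bC$, $r\le r_0/2$ and $|F^{-j}q-F^{-j}p|\le2^{-j}r$ for all $j\ge0$. If these differences lie in $\Gamma_1(F^{-j}p)$, or if $E^c$ is subexponential, then $q\in W_{2r}(p)$.
\end{enumerate}

\section{Main Results}

\begin{assum}[Stability near zero and near infinity]\label{ass}
The origin is locally asymptotically stable for $f$. There are $\beta_1\in\mathcal{KL}$, $\gamma_1\in\cK_\infty$ and $R>0$ such that all solutions of $\Sigma_1$ satisfy
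\begin{equation}\label{eq:isps}
|x(t)|\le\max\{\beta_1(|x(0)|,t),\gamma_1(\|w\|_{[0,t]}),R\}.
\end{equation}
\end{assum}

All chain classes then lie in $\bB(0,R)$. Local asymptotic stability implies local ISS \cite{SW}. After enlarging $\beta_1$ and $\gamma_1$, there is thus $r_*>0$ such that \eqref{eq:isps} holds without the term $R$ whenever $|x(0)|,\|w\|_{[0,t]}\le r_*$. The gap that gains cannot handle is the region $r_*<|x|\le R$.

We begin with a property of the unperturbed flow. The first part of its proof follows \cite{AlP}.

\begin{lem}\label{lem:cover}
Let $\bC$ be leaky, $0<r\le r_0/3$ and $\theta>0$. For all large $T$ the following holds. For every $p\in\bC$ there are finitely many $p_l\in\bC$ such that the sets $\bY_l=\bC\cap F^{-T}W_{r/4}(F^Tp_l)$ cover $\bC\cap W_{2r}(p)$ and $\sum_lJ_T(p_l)^{-1}\le\theta$.
\end{lem}
{\bf Proof.}
We first show that $\bY=\bC\cap W_{r_0}(p)$ has zero volume in $W^u(p)$. Suppose not. Given $\eps>0$, take a set $\mathbf O\supset\bY$, open in $W^u(p)$, with $\vol(\mathbf O\setminus\bY)\le\eps\vol\bY$. Let $\{q_l\}$ be a maximal $r_0$-separated subset of $F^j\bY$ in the intrinsic metric. For large $j$ the sets $F^{-j}W_{r_0}(q_l)$ cover $\bY$ and lie in $\mathbf O$. The sets $F^{-j}W_{r_0/3}(q_l)$ are disjoint, and by (W1), (W3) their total volume is at least $\vol\bY/K$. So one of them has at most the fraction $K\eps$ of its volume outside $\bC$. By (W3) the same holds for the corresponding disc $W_{r_0/3}(q_l)$, with another $K$.

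Letting $\eps\to0$, we find $q\in\bC$ with $W_{r_0/3}(q)\subset\bC$. The set of such $q$ is closed, and by (W2) it is forward invariant under $F$. It therefore contains a complete orbit of $F$. By (W2), $W^u(q)\subset\bC$ for $q$ on this orbit, which is a contradiction.

Consequently the upper semicontinuous functions
\[
p\mapsto\vol\{x\in W_{3r}(p):\dist(x,\bC)\le2^{-T}r\}
\]
decrease to zero as $T\to\infty$. By Dini's theorem they do so uniformly on $\bC$. Let $\{F^Tp_l\}$ be a maximal $r/4$-separated subset of $F^T(\bC\cap W_{2r}(p))$. Then the sets $\bY_l$ form a cover. The sets $F^{-T}W_{r/12}(F^Tp_l)$ are disjoint and lie in the set displayed above. Each has volume at least $J_T(p_l)^{-1}/K$, with $K$ independent of $T$ and $p$.\done

The next theorem shows that a feedback of small incremental gain, whatever its memory, cannot hold a set of positive measure near a leaky class.

\begin{thm}\label{thm:escape}
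Let $\bC$ be leaky. There are a compact neighborhood $\bU$ of $\bC$ and $\delta>0$ with the following property. For every $\sigma$, every $\Sigma_2\in\cG(\sigma,\delta)$, every $u$ and every $t_0$, the set of states $(x(t_0),z(t_0))$ for which
\begin{equation}\label{eq:trap}
x(t)\in\bU\ \text{ for all }t\ge t_0,\qquad\|w\|_{[t_0,\infty)}\le\delta,
\end{equation}
has Lebesgue measure zero.
\end{thm}
{\bf Proof.}
If $p\in\bC$, $b\le1$ and $v\in\Gamma_b(p)$, then \eqref{eq:dom} gives $DF(p)v\in\Gamma_{b/16}(Fp)$ and $|DF(p)v|\ge7|v|$. By uniform continuity, for each $b\in(0,1]$ there is $\eta(b)>0$ such that, whenever $\dist(x,\bC)\le\eta(b)$ and $|x'-F(x)|\le\eta(b)$,
\begin{equation}\label{eq:cone}
v\in\Gamma_b(x),\ |v'-DF(x)v|\le\eta(b)|v|\quad\Rightarrow\quad v'\in\Gamma_b(x'),\ |v'|\ge2|v|.
\end{equation}
Fix $r\le r_0/3$ so small that $|F(x+e)-F(x)-DF(x)e|\le\frac12\eta(1)|e|$ for $|e|\le r$, and that $|P_p-P_q|\le\frac14$ for $p,q\in\bC$ with $|p-q|\le3r$. Take $T$ from Lemma~\ref{lem:cover} with $\theta=1/(4K_0)$. Below, $b$ and $\eps$ are chosen small depending on $T$, and after them $\bU$ and $\delta$. None of these choices depends on $\Sigma_2$.

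The set defined by \eqref{eq:trap} is closed. By Fubini's theorem we may fix $z(t_0)$ and show that the set $\bS$ of the remaining initial states $\xi=x(t_0)$ is null. Put $x_j(\xi)=x(t_j)$, where $t_j=t_0+j\tau$.

\emph{Step 1: Differences of solutions.} For $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{eq:voc}
x(t)=\varphi_{t-t_j}(x_j)+\int_{t_j}^tD\varphi_{t-s}(x(s))w(s)\,ds.
\end{equation}
Take $\xi,\tilde\xi\in\bS$ and put $e_j=\tilde x_j-x_j$ and $M=\|\tilde x-x\|_{[t_0,t_{j+1}]}$. By \eqref{eq:inc} and \eqref{eq:trap}, up to time $t_{j+1}$ the integrals in \eqref{eq:voc} for the two solutions differ by at most $K\delta M$. Hence $M\le K\max_{i\le j}|e_i|+K\delta M$. For small $\delta$ this gives
\begin{equation}\label{eq:diff}
\begin{gathered}
|x_{j+1}-F(x_j)|\le K\delta,\\
|e_{j+1}-F(\tilde x_j)+F(x_j)|\le K\delta\max_{i\le j}|e_i|.
\end{gathered}
\end{equation}

\emph{Step 2: Cells.} Split $\bS$ into finitely many small compact pieces. For each piece, one space $E^u(p)$ lies in $\Gamma_b(\xi)$ for all its points $\xi$. By Fubini's theorem it suffices to show that the intersection $\bS'$ of such a piece with a $k$-plane $\Pi$ parallel to $E^u(p)$ is null in $\Pi$.

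Call a compact set $\bQ\subset\bS'$ a \emph{$j$-cell} if $x_i(\bQ)$ has diameter at most $r$ for $0\le i\le j$. For two points of a $j$-cell, induction with \eqref{eq:cone} and \eqref{eq:diff} yields
\begin{equation}\label{eq:pairs}
e_i\in\Gamma_1(x_i),\qquad|e_i|\le2^{i-j}|e_j|\le2^{i-j}r,\qquad0\le i\le j.
\end{equation}
Indeed, the differences at least double at each step, so the maximum in \eqref{eq:diff} is always the last term. This is why the memory of $\Sigma_2$ does no harm.

\emph{Step 3: Refinement of cells.} We claim that, for small $\bU$ and $\delta$, there is $j_0$ such that every $j$-cell $\bQ$ with $j\ge j_0$ has $x_j(\bQ)$ within distance $\eps$ of $\bC\cap W_{2r}(p)$ for some $p\in\bC$.

Otherwise there is a sequence of counterexamples with $j\to\infty$, $\delta\to0$ and $\bU$ shrinking to $\bC$. Pick a point in each cell. Along a subsequence its image under $x_j$ tends to some $p\in\bC$. Pick in each cell a second point whose image is farther than $\eps$ from $\bC\cap W_{2r}(p)$. Along a further subsequence these images tend to some $q\in\bC$. By \eqref{eq:diff}, the images under $x_{j-i}$ tend to $F^{-i}p$ and $F^{-i}q$ for each $i$. Now \eqref{eq:pairs} and (W4) give $q\in W_{2r}(p)$, a contradiction.

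For such $\bQ$ and $p$ take the sets $\bY_l$ of Lemma~\ref{lem:cover}. The sets
\[
\bQ_l=\{\xi\in\bQ:\dist(x_j(\xi),\bY_l)\le\eps\}
\]
cover $\bQ$. If $\eps$ and $\delta$ are small, then by \eqref{eq:diff} and (W2) the set $x_{j+i}(\bQ_l)$ lies within $r/2$ of $F^ip_l$ for $0\le i\le T$. So each $\bQ_l$ is a $(j+T)$-cell.

\emph{Step 4: Jacobians.} Almost every $\xi\in\bS'$ is a density point of $\bS'$ in $\Pi$ at which all the locally Lipschitz maps $x_j|_\Pi$ are differentiable. At such a point \eqref{eq:diff} passes to the derivatives $v_j=Dx_j(\xi)v$ along $\Pi$:
\[
|v_{j+1}-DF(x_j)v_j|\le K\delta\max_{i\le j}|v_i|.
\]
By \eqref{eq:cone}, $v_j\in\Gamma_b(x_j)$ and $|v_{j+1}|\ge2|v_j|$ for all $j$. Put
\[
\mathcal J_j(\xi)=|\det P_{x_j}D(x_j|_\Pi)(\xi)|,\qquad m_j(\bQ)=\operatorname*{ess\,sup}_{\bQ}\mathcal J_j^{-1}<\infty,
\]
with $m_j(\bQ)=0$ if $\bQ$ is null.

Let $\bQ$ be a $j$-cell and let $P=P_x$ for one fixed $x\in x_j(\bQ)$. By the choice of $r$, $|Pv|\ge|v|/4$ on all the cones $\Gamma_1(x_j(\xi))$, $\xi\in\bQ$. By \eqref{eq:pairs} the map $Px_j$ is therefore injective on $\bQ$. Its Jacobian is at least $\mathcal J_j/K$ and its image has diameter at most $Kr$. The area formula gives
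\begin{equation}\label{eq:area}
\vol\bQ\le K\,m_j(\bQ),\quad\text{with $K$ independent of $j$ and $\bQ$}.
\end{equation}

Now let $\xi\in\bQ_l$ and take $q\in\bY_l$ within $\eps$ of $x_j(\xi)$. On the range of $P_{x_j}$ consider the linear maps
\[
L:P_{x_j}v_j\mapsto P_{x_{j+T}}v_{j+T},\qquad L_0=P_{x_{j+T}}DF^T(q).
\]
As $b,\eps,\delta\to0$ with $T$ fixed, $L_0^{-1}L\to I$ and $|\det L_0|/J_T(q)\to1$ uniformly. Hence, using (W3),
\[
\mathcal J_{j+T}(\xi)/\mathcal J_j(\xi)=|\det L|\ge\tfrac12J_T(q)\ge J_T(p_l)/(2K_0).
\]
It follows that
\begin{equation}\label{eq:half}
\sum_lm_{j+T}(\bQ_l)\le2K_0\theta\,m_j(\bQ)=\tfrac12m_j(\bQ).
\end{equation}
The set $\bS'$ is a finite union of $j_0$-cells. Refining them $i$ times and using \eqref{eq:area} and \eqref{eq:half}, we get $\vol\bS'=O(2^{-i})$. Thus $\vol\bS'=0$.\done

To pass to a global statement we use a familiar property of chain classes.

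\begin{lem}\label{lem:loc}
Let Assumption~\ref{ass} hold, and assign a neighborhood to each chain class. There are finitely many of these neighborhoods and $\delta>0$ such that every solution of $\Sigma_1$ with $\limsup|x(t)|\le R$, and with $|w|\le\delta$ from some time on, eventually remains in one of them.
\end{lem}
{\bf Proof.}
Shrink each neighborhood to a finite union of open rational balls that contains the class. There are countably many such unions, say $\bU_1,\bU_2,\dots$ If the lemma fails, then for each $j$ some solution with $\limsup|x|\le R$, and with $|w|\le1/j$ eventually, does not eventually remain in any of $\bU_1,\dots,\bU_j$. Along a subsequence the limit sets $\Omega_j$ of these solutions converge in the Hausdorff metric to a compact set $\Omega$.

For large $j$ and large times, the $j$th solution stays close to $\Omega$ and returns close to each point of $\Omega$ again and again. On intervals of any fixed length it is close to an orbit of $\varphi$. So $\Omega$ is invariant. Sampling the solution at steps of length in $[t_*,2t_*]$ and taking nearest points of $\Omega$ shows that $\Omega$ is chain transitive. Hence $\Omega$ lies in some $\bU_i$, and so does $\Omega_j$ for large $j$. This is a contradiction.\done

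\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} the following statements are equivalent.
\begin{enumerate}[(i)]
\item There are $\sigma\in\cK_\infty$ and $\delta>0$ such that the loop \eqref{eq:loop} is almost ISS for every $\Sigma_2\in\cG(\sigma,\delta)$.
\item Every chain class of $f$ other than $\{0\}$ is leaky.
\end{enumerate}
\end{thm}
{\bf Proof.}
That (i) implies (ii) follows from Theorem~\ref{thm:trap}, proved in Section~\ref{sec:constr}.

Assume (ii). Assign $\bB(0,r_*)$ to the class $\{0\}$, and to every other class the neighborhood from Theorem~\ref{thm:escape}. Choose $\delta\le r_*$ that is admissible in Lemma~\ref{lem:loc} and, for the finitely many selected classes, in Theorem~\ref{thm:escape}. Put
\[
\sigma(s)=\min\{\tfrac12\gamma_1^{-1}(s/2),\ \delta s/(3R)\}.
\]
Let $\Sigma_2\in\cG(\sigma,\delta)$. We may assume $\gamma_2(s)\ge s$, and we put $\gamma_3(s)=\gamma_1(2\gamma_2(s))$. Since $\gamma_1(2\sigma(s))\le s/2$, the estimates \eqref{eq:y} and \eqref{eq:isps} give
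\begin{equation}\label{eq:bound}
\|x\|_{[0,t]}\le\max\{\beta_1(|x(0)|,0),\gamma_1(2\beta_2(|z(0)|,0)),\gamma_3(\|u\|),R\}.
\end{equation}
Together with \eqref{eq:z}, this shows that all solutions are bounded. Let $x_\infty$ and $w_\infty$ be the essential upper limits of $|x(t)|$ and $|w(t)|$. The same estimates, applied from late initial times, give
\begin{equation}\label{eq:limsup}
w_\infty\le2\max\{\sigma(x_\infty),\gamma_2(\|u\|)\},\qquad x_\infty\le\max\{\gamma_3(\|u\|),R\}.
\end{equation}
For $u=0$ and small initial states, local ISS removes $R$ from \eqref{eq:bound} and \eqref{eq:limsup}. This proves local asymptotic stability.

Choose $u_*>0$ with $\gamma_3(u_*)\le R$ and $2\gamma_2(u_*)<\delta$. If $\|u\|\le u_*$, then $x_\infty\le R$ and $w_\infty<\delta$. By Lemma~\ref{lem:loc}, condition \eqref{eq:trap} holds for some integer $t_0$ and one of the selected neighborhoods. The solution map from time $0$ to time $t_0$ is locally bi-Lipschitz. By Theorem~\ref{thm:escape}, for almost every initial state this neighborhood is therefore $\bB(0,r_*)$. Local ISS then gives $x_\infty\le\gamma_3(\|u\|)$.

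Thus $x_\infty\le\max\{\gamma_3(\|u\|),R\|u\|/u_*\}$ for every $u$ and almost every initial state. The bound for $z$ follows from \eqref{eq:z}.\done

\begin{rem}
Sufficiency extends to $\dot x=f(x,w)$ with $f\in\mathcal C^2$: use the flow of $f(\cdot,0)$ and replace $w$ by $f(x,w)-f(x,0)$ in \eqref{eq:voc}. Condition \eqref{eq:inc} cannot be dropped. Without it, a saturated high-gain tracking feedback of arbitrarily small amplitude makes any orbit in any chain class attracting.
\end{rem}

We turn to networks. Let $\Sigma_1$ consist of $N$ subsystems $\dot x^i=f_i(x^i)+w^i$, and let $\Sigma_2$ describe their static or dynamic coupling. We measure $x$, $y$ and $w$ in the norm $\max_i|x^i|$, also in the definition of $\cG(\sigma,\delta)$.

\begin{assum}\label{ass:net}
The fields $f_i$ are taken from a finite list. Each field in the list satisfies Assumption~\ref{ass} and has finitely many chain classes. Each class other than $\{0\}$ is leaky for a splitting with subexponential $E^c$.
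\end{assum}

The last requirement holds if the origin attracts almost every point and each other class is a hyperbolic set or an exponentially unstable equilibrium. Indeed, a hyperbolic class with $E^u=0$ is attracting. If a hyperbolic class contained some $W^u(p)$, the stable manifolds through the orbit of $W^u(p)$ would fill an open set, cf.\ \cite{BR}. Both cases contradict almost global attractivity.

\begin{thm}\label{thm:net}
Under Assumption~\ref{ass:net} there are $\sigma\in\cK_\infty$ and $\delta>0$, depending only on the list, such that for every $N$ and every coupling $\Sigma_2\in\cG(\sigma,\delta)$ the network is almost ISS.
\end{thm}
{\bf Proof.}
In the maximum norm, $\beta_1,\gamma_1,R,r_*$ do not depend on $N$, and Lemma~\ref{lem:loc} applies to each component separately. So it suffices to prove Theorem~\ref{thm:escape} for products of classes $\bC=\prod\bC^i$ with $I=\{i:\bC^i\ne\{0\}\}$ nonempty. We need $\bU=\prod\bU^i$, where $\bU^i$ depends only on $f_i$ and $\bC^i$, and $\delta$ only on the list.

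For $i\notin I$ put $E^u=0$. Then $E^c$ is again subexponential, because the origin is stable. Only finitely many factors $(f_i,\bC^i)$ occur. Hence one $\tau$ gives \eqref{eq:dom} on every product, in the maximum norm. The maps $F$ and $P_x$ act blockwise, so $\eta(b)$, $r$ and the constant in \eqref{eq:diff} are independent of $N$. Take $K_0$ and $T$ common to all nonzero factors. Steps 1 and 2 are unchanged.

Apply Step 3 to each component $i\in I$. It inherits the decay bound in \eqref{eq:pairs}, which suffices by the subexponential case of (W4). The compactness argument involves one factor at a time, so its thresholds are independent of $N$. We obtain points $p^i_l$ and sets $\bY^i_l$. For a multi-index $l=(l_i)_{i\in I}$, define $\bQ_l$ by the conditions $\dist(x^i_j,\bY^i_{l_i})\le\eps$, $i\in I$. The remaining components stay in neighborhoods of $0$ of radius at most $\eps\le r/2$. So $\bQ_l$ is a $(j+T)$-cell.

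In Step 4 the map $L_0$ is block diagonal. The operator norm of $L_0^{-1}L-I$ induced by the maximum norm can be made smaller than any $\eps'>0$, uniformly in $N$. All eigenvalues of $L_0^{-1}L$ then have modulus at least $1-\eps'$. If $\bar n$ is the largest dimension in the list and $\eps'$ is small, we get
\[
|\det L|\ge\prod_{i\in I}(1-\eps')^{\bar n}|\det L_0^i|\ge\prod_{i\in I}\frac{J_T(p^i_{l_i})}{2K_0}.
\]
Summing over $l$ gives \eqref{eq:half} with the factor $2^{-|I|}\le\frac12$. The constant in \eqref{eq:area} depends on $N$ but not on $j$, which is all that is needed.\done

\noindent{\bf Example.}
A chain class consisting of a saddle with negative divergence is leaky, although no $\rho>0$ satisfies $\dv(\rho f)\ge0$ at it. Conversely, a density does not protect against weak feedback. Consider, with $x=(s,v)\in\R\times\R^2$,
\[
\dot s=-s(\alpha(s)+|v|^2),\qquad\dot v_i=(a_i(s)-|v|^2)v_i,\quad i=1,2.
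\]
Here $\alpha\ge0$ is smooth and vanishes exactly on $[1,2]$. The $a_i$ are smooth, with $a_1=3s-4$ and $a_2=5-3s$ on $[1,2]$. Outside $[\frac12,3]$ we take $\alpha=1$ and $a_i=-1$. Assumption~\ref{ass} holds. All solutions with $s<1$ tend to the origin, so the other chain classes lie in $\{s\ge1\}$. For $\rho=s^{-M}$,
\[
\dv(\rho f)/\rho=a_1+a_2-s\alpha'+(M-1)\alpha+(M-5)|v|^2.
\]
This equals $1$ on the segment $[1,2]\times\{0\}$. For large $M$ it is therefore at least $\frac12$ on the compact set $\{s\ge\frac12,\ |x|\le R+1\}$. There $\dv(\rho(f+w))\ge\rho/4$ for small $w$. By Liouville's formula, for each small input only a null set of solutions stays in this set. Lemma~\ref{lem:loc} then shows that $\Sigma_1$ is almost ISS.

The segment consists of equilibria and lies in one chain class. The eigenvalues are $2,0,-1$ at $s=1$, which forces $k=1$ in \eqref{eq:dom}. They are $\frac12,\frac12,0$ at $s=\frac32$, which excludes $k=1$. So this class is not leaky. By Theorem~\ref{thm:main}, every $\cG(\sigma,\delta)$ contains a system that destroys almost ISS.

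\section{Construction of a destabilizing feedback}\label{sec:constr}

\begin{thm}\label{thm:trap}
Let $\bC\not\ni0$ be a chain class that is not leaky, and let $\bN$ be a neighborhood of $\bC$. For all $\sigma\in\cK_\infty$ and $\delta>0$ there is $\Sigma_2\in\cG(\sigma,\delta)$ such that, for $u=0$ and a set of $(x(0),z(0))$ of positive measure, $x(t)\in\bN$ for all $t\ge0$. One can take $z\in\R^n$ and $g,h$ of class $\mathcal C^1$ in $(z,x)$.
\end{thm}

The feedback works in periods. It records the state and uses this record to press a small ball onto a strong unstable manifold contained in $\bC$. The solutions then stay near $\bC$ for a long time $T$, after which a fraction of them is brought back to the ball. This fraction is bounded below independently of $T$. Its loss is compensated by microscopic deformations that gain a factor exponential in $T$.

We first fix the splitting. By Selgrade's theorem \cite{Selgrade}, \cite[Ch.~5]{CK}, over the chain transitive set $\bC$ there is a continuous invariant splitting $\R^n=E_1\oplus\dots\oplus E_m$ with two properties. The flow induced by $D\varphi_t$ on the directions in each $E_i$ is chain transitive. Moreover, $|D\varphi_tv'|\le Ke^{-\lambda t}|D\varphi_tv|$ for some $\lambda>0$, all $t\ge0$, and all unit vectors $v\in E_i(p)$, $v'\in E_{i'}(p)$ with $i<i'$.

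Let $E_\nu$ be the first bundle that is not uniformly expanded, with $\nu=m+1$ if there is none. Put $E^u=\bigoplus_{i<\nu}E_i$, $E^c=\bigoplus_{i\ge\nu}E_i$ and $k=\dim E^u$. If $k\ge1$, this is a strong unstable splitting. If $k=0$, put $W^u(q)=\{q\}$. Since $\bC$ is not leaky, in both cases there is $q_0\in\bC$ with $W^u(q_0)\subset\bC$.

\begin{lem}\label{lem:collapse}
Let $p\in\bC$ and $\eps>0$. There are $T_1>0$, a point $q$ on the orbit of $q_0$, and piecewise continuous $\bar w(s)\in\R^n$ and $B(s),D(s)\in\R^{n\times n}$ of norm at most $\eps$, such that the solution of
\[
\dot{\bar x}=f(\bar x)+\bar w,\quad\dot X=(Df(\bar x)+B)X+D,\quad\bar x(0)=p,\quad X(0)=I,
\]
satisfies $\dist(\bar x,\bC)\le\eps$ on $[0,T_1]$, $\bar x(T_1)=q$ and $\operatorname{im}X(T_1)=E^u(q)$.
\end{lem}
{\bf Proof.}
From a state $(x,X)$ with $x\in\bC$, the following moves take unit time and need only small $\bar w,B,D$, uniformly in $(x,X)$.
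\begin{enumerate}[(a)]
\item Let $|v|=1$ and let $(x',v')$ be close to $(\varphi_1x,D\varphi_1v)$. Follow
\[
\bar x(s)=\varphi_sx+s(x'-\varphi_1x),\qquad v(s)=D\varphi_sv+s(v'-D\varphi_1v),
\]
with $B=(\dot v-Df(\bar x)v)v^\top/|v|^2$ evaluated along $v(s)$, and $D=0$. This carries $(x,v)$ to $(x',v')$.
\item For a small matrix $Y$, follow $X(s)=D\varphi_s(x)(I+sY)X$, with $\bar w=0$ and $D=0$.
\item For a small matrix $Y$, follow $X(s)=D\varphi_s(x)(X+sY)$, with $\bar w=0$ and $B=0$.
\end{enumerate}
By (a) we can follow any sufficiently fine chain of points or of directions. While $D=0$, the kernel of $X$ does not change.

Suppose that $\operatorname{rank}X>k$. Then there is a unit vector $e\perp\ker X$ with $0\ne Xe\in E^c$. The bundle $E_\nu$ contains a unit vector $v_*$ with $|D\varphi_tv_*|\le2$ for all $t\ge0$, since otherwise it would be uniformly expanded by compactness. Use (a) to give $Xe$ a nonzero component in $E_\nu$, ending again in $E^c$. Under the free flow its direction then approaches $E_\nu$. Use (a) to move it into $E_\nu$, and then along a chain to the direction of $v_*$. Apply $B=-\eps I$ until $|Xe|$ is small. Finally use (c) with $Y=-Xee^\top$. This adds $e$ to the kernel and lowers the rank by one.

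Repeat this until the rank is $k$, and follow a chain to $q_0$. By (b) make $\operatorname{im}X$ transverse to $E^c$. Under the free flow it then approaches $E^u$, and a last move (b) makes it equal to $E^u$.\done

\begin{lem}\label{lem:stretch}
For every $\eps\in(0,1)$ there is $\theta>0$, depending only on $\eps$ and $n$, with the following property. Let $\ell>0$ and let $\bS\subset\R^{2n}$ be compact with $\vol\bS\le\ell^{2n}/2$. Then there is $\kappa:\R^{2n}\to\R^{2n}$ with $\Lip\kappa\le\eps$ such that $\id+\kappa$ maps each cube $\Delta$ of the grid of mesh $\ell$ onto itself and
\[
\vol\big((\id+\kappa)^{-1}(\bS)\cap\Delta\big)\ge(1+\theta)^2\vol(\bS\cap\Delta).
\]
\end{lem}
{\bf Proof.}
By scaling, consider $\bS$ in a unit cube $\Delta$, with $a=\vol\bS\le\frac12$. By Bogovskii's theorem \cite{Bog} there is $V\in W^{1,2}_0(\Delta;\R^{2n})$ with $\dv V=\mathbf 1_{\bS}-a$ and $\int|DV|^2\le Ka$. For $\lambda>0$, Lipschitz truncation \cite{AF,DMS} provides $V_\lambda$ that vanishes on $\partial\Delta$ and satisfies
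\[
\Lip V_\lambda\le K\lambda,\qquad\vol\{V_\lambda\ne V\}\le K\lambda^{-2}\int|DV|^2.
\]
The Cauchy--Schwarz inequality gives $\int|DV-DV_\lambda|\le Ka/\lambda$. Since $\int_{\bS}\dv V\ge a/2$, a value of $\lambda$ depending only on $n$ gives $\int_{\bS}\dv V_\lambda\ge a/4$. For small $t>0$ the map $\Psi=\id+tV_\lambda$ is a bi-Lipschitz map of $\Delta$ onto itself, and
\[
\vol\Psi(\bS)=\int_{\bS}\det(I+tDV_\lambda)\ge(1+t/4-Kt^2)a.
\]
Fix $t$ so that the last factor exceeds $1$ and $K\lambda t\le\eps/2$. The maps on the different cubes fit together, and $\kappa=\Psi^{-1}-\id$ has the required properties.\done

\noindent{\bf Proof of Theorem~\ref{thm:trap}.}
We may assume that $\bN$ is the closed $d$-neighborhood of $\bC$, where $2d<\dist(0,\bC)$. Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ on $\bN$ and supported in the $2d$-neighborhood. Put $\Lambda=2+\Lip f$, with $f$ cut off as agreed. Let $\eps>0$ be small. In this proof $K$ depends only on $f$ and $\chi$.

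\emph{Kicks.} Let $\Phi_s$ be the flow of the free system $\dot x=f(x)$, $\dot z=-\Lambda z$ on $\R^{2n}$. A \emph{kick} is a map $\kappa:\R^{2n}\to\R^{2n}$ with $\sup|\kappa|\le\eps$ and $\Lip\kappa\le\eps$. The maps $\Theta_s=\Phi_s\circ(\id+s\kappa)$, $0\le s\le1$, are the solution maps of the free system with the additional field
\[
\big[(D\Phi_s\circ(\id+s\kappa))\,\kappa\big]\circ\Theta_s^{-1}.
\]
The supremum and the Lipschitz constant of this field are at most $K\eps$. To \emph{apply} $\kappa$ means to multiply this field by $\chi(x)$ and, for one unit of time, to use its first component as $y$ and add its second component to $\dot z=-\Lambda z$. On solutions with $x$ in $\bN$ this realizes the map $\Phi_1\circ(\id+\kappa)$.

\emph{Landing on $\bC$.} Fix $p_0\in\bC$ and apply Lemma~\ref{lem:collapse} with $p=\varphi_2(p_0)$. Near $q$, the manifold $W^u(q)\subset\bC$ contains a graph $\{q+v+\psi(v)\}$ over a neighborhood of $0$ in $E^u(q)$, where $\psi\in\mathcal C^1$, $\psi(0)=0$ and $D\psi(0)=0$. For small $v\in\R^n$ and $0\le s\le T_1$ put
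\begin{align*}
\hat x(s,v)&=\bar x(s)+X(s)v+(s/T_1)\,\psi(X(T_1)v),\\
H(s,v)&=\partial_s\hat x-f(\hat x)-\bar w(s)-B(s)(\hat x-\bar x(s)).
\end{align*}
Then $\hat x(0,v)=p+v$ and $\hat x(T_1,v)\in\bC$. Also $H(s,0)=0$ and $\partial_vH(s,0)=D(s)$, and $\partial_vH$ is continuous in $v$ uniformly in $s$. Multiply $H$ by a cutoff in $v$ on a small enough ball. This leaves it unchanged near $v=0$ and makes its supremum and its Lipschitz constant in $v$ at most $K\eps$.

\emph{One period.} Let $s$ denote the time since the start of the current step. The system $\Sigma_2$ repeats the following steps, with $c$ and $\kappa_1,\dots,\kappa_T$ depending on the period.
\begin{enumerate}[{Step} 1.]
\item Apply a constant kick $c$.
\item For one unit of time let $y=0$ and $\dot z=\chi(x)(\varphi_{1-s}(x)-p)$.
\item For time $T_1$ let $\dot z=0$ and $y=\chi(x)[\bar w(s)+B(s)(x-\bar x(s))+H(s,z)]$.
\item Apply kicks $\kappa_1,\dots,\kappa_T$, one after another.
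\item For time $T_2$ let $\dot z=-\Lambda z$ and $y=\chi(x)w'(s)$.
\end{enumerate}
We now choose $T$, $T_2$ and $w'$.

First let $c=0$ and start with $z=0$ and $x\in\bB(p_0,r)$, where $r\le\eps/4$ is small. At the end of Step 2 we have $z=x-p$. In Step 3 the solution is therefore $\hat x(s,z)$. It stays within $d/4$ of $\bC$ and ends at a point $\pi(x)\in\bC$.

Push the Lebesgue measure of $\bB(p_0,r/2)$ forward by $\varphi_T\circ\pi$. Along a sequence of integers $T\to\infty$, these measures on $\bC$ converge weakly. From now on $T$ belongs to this sequence. Let $p'$ lie in the support of the limit. By move (a) of Lemma~\ref{lem:collapse}, an input $w'$ with $|w'|\le\eps$ steers $p'$ to $p_0$ along $\bC$ in some time $T_2$. For some $r'>0$ it steers $\bB(p',2r')$ into $\bB(p_0,r)$, within distance $d/4$ of $\bC$. The compact sets
\[
\bA_T=\{x\in\bB(p_0,r/2):\varphi_T(\pi(x))\in\bB(p',r')\}
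\]
have volume bounded away from zero for large $T$. Put
\[
\zeta=e^{-(\Lambda-1)T},\qquad\bQ=\bB(p_0,r)\times\bB(0,\zeta),\qquad\bA=\bA_T\times\bB(0,\zeta/2).
\]

Let $E$ be the solution map of Steps 1--3, and $G$ that of the whole period, both with all kicks equal to zero. They are $\mathcal C^1$ diffeomorphisms, and $E$ does not depend on $T$. An initial value $|z|\le\zeta$ changes $x$ during Steps 1--4 by $O(\zeta e^{(\Lambda-2)T})=O(e^{-T})$. At the end of Step 4 we have $|z|=O(e^{-\Lambda T})=O(\zeta e^{-T})$. So for large $T$ the solutions from $\bA$ keep $x$ within $d/2$ of $\bC$, and
\begin{equation}\label{eq:return}
G(\bA)\subset\bQ,\qquad\vol\bA\ge c_0\vol(\bQ-\bQ),
\end{equation}
where $c_0>0$ does not depend on $T$. Fix such a $T$ with $\zeta\le\eps/4$ and $c_0(1+\theta)^T\ge1$, where $\theta$ comes from Lemma~\ref{lem:stretch}.

\emph{A period without loss of volume.} We claim that there is $v_0\in(0,\vol\bQ)$ with the following property. For every compact $\bS\subset\bQ$ of volume $v_0$ there are kicks $\kappa=(\kappa_1,\dots,\kappa_T)$, a vector $c'$ with $|c'|\le\eps$, and a compact $\bS'\subset\bQ$ of volume $v_0$ such that
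\begin{equation}\label{eq:claim}
G_\kappa(\bS')+c'\subset\bS,
\end{equation}
and the solutions from $\bS'$ keep $x$ in $\bN$ during the period. Here $G_\kappa$ is the period map with $c=0$ and with the kicks $\kappa$ in Step 4.

By Fubini's theorem and the inclusion in \eqref{eq:return},
\[
\int_{\bQ-\bQ}\vol\{\xi\in\bA:G(\xi)+c'\in\bS\}\,dc'=v_0\vol\bA.
\]
So for some $c'\in\bQ-\bQ$ the compact set $\bS_0=\{\xi\in\bA:G(\xi)+c'\in\bS\}$ has volume at least $c_0v_0$. Define, backwards in $j$,
\[
\bY_T=\Phi_TE(\bS_0),\qquad\bY_{j-1}=(\id+\kappa_j)^{-1}\Phi_{-1}(\bY_j),
\]
where $\kappa_j$ is given by Lemma~\ref{lem:stretch} for the set $\Phi_{-1}(\bY_j)$ and a mesh $\ell$.

We choose $\ell$ and then $v_0$, both independently of $\bS$. Since $|\kappa_j|\le\sqrt{2n}\,\ell$, each orbit through the sets $\bY_j$ stays within $O(\ell)$ of an unkicked solution from $\bS_0$. For small $\ell$ the $\kappa_j$ are thus kicks, $E^{-1}(\bY_0)\subset\bQ$, and these orbits keep $x$ in $\bN$. The measures $\mu_j(\cdot)=\vol((\Phi_jE)^{-1}(\cdot))$, $0\le j\le T$, have continuous positive densities. Decrease $\ell$ so that these densities vary by at most the factor $1+\theta$ on each grid cube in the bounded region involved. All the maps involved have bi-Lipschitz constants independent of $\bS$ and $\ell$. Hence for small $v_0$ the volume hypothesis of Lemma~\ref{lem:stretch} holds at every step.

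Summing the inequality of Lemma~\ref{lem:stretch} over the cubes gives
\[
\mu_{j-1}(\bY_{j-1})\ge(1+\theta)\,\mu_{j-1}(\Phi_{-1}\bY_j)=(1+\theta)\,\mu_j(\bY_j).
\]
Therefore $\vol E^{-1}(\bY_0)\ge(1+\theta)^T\vol\bS_0\ge v_0$. By construction $G_\kappa(E^{-1}\bY_0)=G(\bS_0)$. Any compact $\bS'\subset E^{-1}(\bY_0)$ of volume $v_0$ proves the claim.

\emph{Infinitely many periods.} Apply the claim $M$ times, backwards in time, using $c'$ as the constant kick of the following period and $c=0$ in the first period. During Step 1 the component $x$ stays within $K\eps$ of $\bC$, hence in $\bN$. We obtain kicks for $M$ periods and a set $\bS^M\subset\bQ$ of volume $v_0$ whose solutions keep $x$ in $\bN$ throughout these periods.

By the Arzel\`a--Ascoli theorem and a diagonal argument, along a subsequence of $M$ every kick converges locally uniformly to a kick. The points that belong to infinitely many $\bS^M$ of this subsequence form a set $\bS^\infty$ of volume at least $v_0$. The maps $\Theta_s$ depend continuously on the kicks, and $\bN$ is closed. So with the limiting kicks, all solutions from $\bS^\infty$ keep $x$ in $\bN$ forever.

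To obtain $\mathcal C^1$ data, enumerate the kicks by $j\ge1$. Each kick agrees, outside a set of arbitrarily small measure, with a $\mathcal C^1$ map whose derivative is bounded by $K\eps$ \cite[Sect.~6.6]{EG}. Composing with a smooth saturation, we may also bound its values by $2\eps$. The solution maps are bi-Lipschitz. Hence the $j$th exceptional set can be chosen to affect a part of $\bS^\infty$ of volume at most $2^{-j-1}v_0$. After all replacements, the solutions from a set of volume at least $v_0/2$ are unchanged.

\emph{Gains.} The system has the form
\[
\dot z=-a(t)z+g_1(t,z,x),\qquad y=h(t,z,x),
\]
where $a\in\{0,\Lambda\}$ is periodic with positive mean, $|g_1|\le K\chi(x)$ and $|h|\le K\eps\chi(x)$. Since $\chi$ vanishes near the origin, \eqref{eq:z} holds. For small $\eps$ we have $|y|\le\sigma(|x|)$, which gives \eqref{eq:y}.

For \eqref{eq:inc}, let two inputs differ by at most $\varrho$ on $[t_0,t]$, and let $e=|\tilde z-z|$, so that $e(t_0)=0$. In Step 2, $e$ grows by at most $K\varrho$. In Step 3 it is constant. In the other steps $g_1$ has Lipschitz constant at most $1$ and $\Lambda\ge2$, so $\dot e\le-e+\varrho$. These steps last at least one unit of time. By induction $e\le(1+K)\varrho$ at the start of every Step 2, and $e\le(1+2K)\varrho$ throughout. The Lipschitz constant of $h$ is at most $K\eps$. Hence $|\tilde y-y|\le K\eps(2+2K)\varrho$. Since $K$ does not depend on $\eps$, this is at most $\delta\varrho$ for small $\eps$.\done

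\section{Concluding remarks and open problems}

For $\mathcal C^2$ systems with additive input that satisfy Assumption~\ref{ass}, we have determined when small gain and small incremental gain of the feedback guarantee almost ISS. The gap between the local and the practical estimate must be filled by a condition on strong unstable manifolds. A density controls the volume of the whole state space, and a feedback with memory can collapse this volume. It cannot collapse the strong unstable directions.

The threshold $\delta$ comes from compactness arguments, and computable lower bounds for it would be useful. The necessity proof uses a time-varying feedback that acts on all components of $x$. For time-invariant feedback, or for a prescribed input channel, leaky classes remain sufficient, but the exact condition is open. We also do not know how far the subexponential growth condition in Theorem~\ref{thm:net} can be relaxed.

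\begin{thebibliography}{99}
\bibitem{AF} E. Acerbi, N. Fusco, An approximation lemma for $W^{1,p}$ functions, in: Material Instabilities in Continuum Mechanics, Oxford Univ. Press, 1988.
\bibitem{AlP} J. F. Alves, V. Pinheiro, Topological structure of (partially) hyperbolic sets with positive volume, Trans. Amer. Math. Soc. 360 (2008); arXiv:math/0603148.
\bibitem{Angeli} D. Angeli, An almost global notion of input-to-state stability, IEEE Trans. Automat. Control 49 (2004) 866--874.
\bibitem{AP} D. Angeli, L. Praly, Stability robustness in the presence of exponentially unstable isolated equilibria, IEEE Trans. Automat. Control 56 (2011) 1582--1592.
\bibitem{BSS} R. Basu, V. Sidoravicius, A. Sly, Bi-Lipschitz expansion of measurable sets, arXiv:1411.5673.
\bibitem{Bog} M. E. Bogovskii, Solution of the first boundary value problem for the equation of continuity of an incompressible medium, Soviet Math. Dokl. 20 (1979).
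\bibitem{BDP} C. Bonatti, L. J. D\'iaz, E. R. Pujals, A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources, Ann. of Math. 158 (2003).
\bibitem{BDV} C. Bonatti, L. J. D\'iaz, M. Viana, Dynamics Beyond Uniform Hyperbolicity, Springer, 2005.
\bibitem{Bowen} R. Bowen, A horseshoe with positive measure, Invent. Math. 29 (1975).
\bibitem{BR} R. Bowen, D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975).
\bibitem{CK} F. Colonius, W. Kliemann, The Dynamics of Control, Birkh\"auser, 2000.
\bibitem{DO} M. A. Dahleh, Y. Ohta, A necessary and sufficient condition for robust BIBO stability, Systems Control Lett. 11 (1988).
\bibitem{DMS} L. Diening, J. M\'alek, M. Steinhauer, On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications, ESAIM Control Optim. Calc. Var. 14 (2008).
\bibitem{EG} L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.
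\bibitem{FSD} P. Feketa, H. Stein Shiromoto, S. Dashkovskiy, Almost ISS property for feedback connected systems, arXiv:1610.02323.
\bibitem{FK} J. Fischer, O. Kneuss, Bi-Sobolev solutions to the prescribed Jacobian inequality in the plane with $L^p$ data, arXiv:1408.1587.
\bibitem{FS} F. Forni, R. Sepulchre, Differential dissipativity theory for dominance analysis, IEEE Trans. Automat. Control 64 (2019).
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{JTP} Z.-P. Jiang, A. R. Teel, L. Praly, Small-gain theorem for ISS systems and applications, Math. Control Signals Systems 7 (1994).
\bibitem{PS} Ya. B. Pesin, Ya. G. Sinai, Gibbs measures for partially hyperbolic attractors, Ergodic Theory Dynam. Systems 2 (1982).
\bibitem{Rantzer} A. Rantzer, A dual to Lyapunov's stability theorem, Systems Control Lett. 42 (2001).
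\bibitem{Selgrade} J. F. Selgrade, Isolated invariant sets for flows on vector bundles, Trans. Amer. Math. Soc. 203 (1975) 359--390.
\bibitem{Sontag} E. D. Sontag, Smooth stabilization implies coprime factorization, IEEE Trans. Automat. Control 34 (1989).
\bibitem{SW} E. D. Sontag, Y. Wang, New characterizations of input-to-state stability, IEEE Trans. Automat. Control 41 (1996).
\bibitem{SAP} H. Stein Shiromoto, V. Andrieu, C. Prieur, A region-dependent gain condition for asymptotic stability, Automatica 52 (2015); arXiv:1502.02851.
\bibitem{SFD} H. Stein Shiromoto, P. Feketa, S. Dashkovskiy, A combination of small-gain and density propagation inequalities for stability analysis of networked systems, arXiv:1508.06018.
\bibitem{WKK} J. Welde, M. D. Kvalheim, V. Kumar, A compositional approach to certifying the almost global asymptotic stability of cascade systems, arXiv:2303.15535.
\end{thebibliography}

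\end{document}
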